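# THE NUMBER OF HIDDEN UNITS NEEDED ON NESTED CURVES AND SPIRALS

Claude

*Autonomous unpublished manuscript*

This paper studies the exact representation of targets on curves by one finite layer of rectified linear units. On a compact analytic curve, every continuous piecewise affine target has such a representation. If a fixed nonzero target of this kind on a convex oval is extended by zero to $m$ generic nested ovals around it, the least number of units has order $3^m$. To make the mean square error arbitrarily small, order $2^m$ is necessary and sufficient. The same exponential rates hold for compactly supported targets on generic spirals of Archimedean type. For the $k$-th power of the rectifier and the corresponding targets, the base 3 becomes $k+2$.

## 1. Introduction

Zaremba and Porada (1994) represent a smooth target on a curve by a continuum of rectified linear units. Their construction advances along the curve, and later units correct what earlier units do to the part not yet visited. It requires convex separability: the remaining arc must avoid the convex hull of the visited arc. Their two examples are the helix and the planar spiral. We ask when the corrections can be made with finitely many units, and how many each further turn costs. The two examples lie at opposite extremes. A turn of the helix costs nothing, while a turn of a generic spiral of Archimedean type triples the number of units, in the sense of exponential growth rates.

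The closest positive result is due to Basri and Jacobs (2016). They use one unit per segment on a monotonic polygonal chain, in which a hyperplane separates past from future at every joint, and they add layers for other chains. We show that one layer suffices on every compact analytic curve. This contrasts with planar domains, where even $\max\{0,x_1,x_2\}$ has no finite representation (Mukherjee and Basu, 2017). Exponential lower bounds in the plane are known for targets with exponentially many pieces (Amrami and Goldberg, 2021). Here the target is fixed.

We also separate exact representation from representation in the limit. Best mean square approximations of continuous targets by rectifier networks exist when the input has a continuous density whose positivity set is bounded and convex (Dereich and Kassing, 2023). They can fail to exist on finite data (Lim *et al.*, 2019). On generic nested ovals, we find that the infimum of the error becomes zero at a width $n$ but is first attained at a width of order $n^{\log_2 3}$.

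Our lower bounds use algebraic independence. A precedent is the bound $2^{\Omega(m/\log m)}$ on the size of distinct point sets with equal X-rays in $m$ generic directions (Matoušek *et al.*, 2008). Our notion of genericity is the transcendence inequality from the model theory of generic curves (Chapuis *et al.*, 2002).

## 2. Network Architecture

For an integer $k\ge0$, let $\phi_k(z)=z^k$ if $z>0$, and $\phi_k(z)=0$ otherwise. The rectifier is $\phi_1$. A network with $n$ hidden units has the output function

$$F(\boldsymbol x)=\sum_{i=1}^n\mu_i\,\phi_k(\lambda_i(\boldsymbol x))$$

where the $\lambda_i$ are affine and all weights are unrestricted. We identify functions on a curve that differ at finitely many points.

The *width* $n_k(f)$ of a target $f$ is the least $n$ for which $f$ is an output function. The *limit width* $\bar n_k(f)$ is the least $n$ for which $f$ is a limit of outputs of $n$-unit networks, in $L^2$ with respect to arc length.

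## 3. Finite Representation of the Target Function

Let $X\subset\mathbb R^N$ be a finite union of disjoint, simple, regular, compact analytic curves. A continuous target *has $q$ pieces* if $X$ can be divided into $q$ arcs, on each of which the target agrees with an affine function on $\mathbb R^N$. By analyticity and compactness, the number of sign changes of an affine function on $X$ is uniformly bounded. Hence an output of $n$ rectifiers has $O(n)$ pieces. The converse also holds.

**Theorem 1.** *There is a constant $C(X)$ such that every target with $q$ pieces satisfies $n_1(f)\le C(X)\,q$.*

No separability assumption is needed. The basic tool is the identity

$$\phi_1(\lambda+Mg)-\phi_1(Mg)=\lambda\,\mathbf 1_{\{g>0\}}\qquad\text{wherever }|\lambda|\le M|g| \tag{1}$$

On a helix we can take for $g$ translates of the axial coordinate. This gives $n_1(f)\le2q$ for any number of turns.

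*Proof of Theorem 1.* Choose the origin off $X$ so that $|\boldsymbol x|^2$ has only nondegenerate critical points on $X$, none of them an endpoint. Almost every choice works (Milnor, 1963, Theorem 6.6). Put $X(\rho)=X\cap\{|\boldsymbol x|\le\rho\}$.

We claim that for each $\rho>0$ there is an $\varepsilon>0$ such that every target with $q$ pieces vanishing on $X(\rho-\varepsilon)$ agrees on $X(\rho+\varepsilon)$ with a network of $O(q)$ units. Subtracting this network leaves a target with $O(q)$ pieces. By compactness, a fixed number of such steps leads from the empty set to $X$, so the claim implies the theorem.

For small $\varepsilon$, the set $X(\rho+\varepsilon)\setminus X(\rho-\varepsilon)$ consists of one short arc $A$ about each of the finitely many points $\boldsymbol p\in X$ with $|\boldsymbol p|=\rho$. It suffices to represent $f\mathbf 1_A$ on $X(\rho+\varepsilon)$. The function $h(\boldsymbol x)=(\boldsymbol x-\boldsymbol p)\cdot\boldsymbol p$ is negative on $X(\rho)\setminus\{\boldsymbol p\}$.

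(a) Suppose that $\boldsymbol p$ is noncritical or a local minimum. There is an affine $g$ that vanishes at $\boldsymbol p$, is negative on the rest of $X(\rho)$, and has nonzero derivative along $X$ at $\boldsymbol p$. At a noncritical point take $g=h$. A local minimum is isolated in $X(\rho)$, so a small tilt of $h$ works.

Fix a small arc about $\boldsymbol p$ on which this derivative does not vanish. On the part of $X(\rho+\varepsilon)$ outside that arc we have $g\le-c$, with $c>0$ independent of small $\varepsilon$. Orient $A$ by increasing $g$. A change of affine piece at $\boldsymbol y$ is an affine function vanishing at $\boldsymbol y$, so (1) produces it with $g-g(\boldsymbol y)$ in place of $g$. This includes the first piece if $A$ starts on the inner sphere. Otherwise $A$ is a component of $X(\rho+\varepsilon)$, and (1) with $g+c/2$ produces the first piece.

(b) Suppose that $\boldsymbol p$ is a critical local maximum. Near $\boldsymbol p$, the restriction of $h$ to $X$ has negative second derivative with respect to the tangential coordinate. For distinct $\boldsymbol y,\boldsymbol z\in\bar A$, subtract from $h$ the affine function of that coordinate which interpolates it at $\boldsymbol y$ and $\boldsymbol z$. The subtracted function tends to zero with $\varepsilon$. The result $g_{yz}$ therefore has simple zeros at $\boldsymbol y,\boldsymbol z$, is positive between them, and is negative elsewhere on $X(\rho+\varepsilon)$.

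Let $\boldsymbol y_0,\boldsymbol y_1,\dots$ be the knots of $f$ on $\bar A$, including the two ends, where $f=0$. Subtracting multiples of the units $\phi_1(g_{y_{i-1}y_{i+1}})$ makes $f$ vanish at every knot and creates no new knots on $X(\rho+\varepsilon)$. Each remaining piece is produced by (1) with $g_{y_iy_{i+1}}$. ■

## 4. Nested Curves and Spirals

From now on $X$ is a planar set of one of two kinds.

A *nest* is a union of disjoint simple closed analytic curves $C_0,C_1,\dots$ of positive curvature, called ovals. Each surrounds the preceding one, and $C_0$ surrounds the origin. We put $X_m=C_0\cup\dots\cup C_m$.

A *spiral* is an analytic curve $\boldsymbol x(s)=r(s)(\cos2\pi s,\sin2\pi s)$, $s\ge0$, such that $u=\log r$ satisfies

$$u'>0,\qquad u'(s)\to0\ \text{ as }s\to\infty,\qquad u''<4\pi^2$$

An example is $r=1+s$. We put $X_m=\boldsymbol x([0,m])$ and measure arcs by their parameter length. Since $r$ increases, a spiral is convex separable.

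We call $X$ *generic* if the coordinates of any $q$ distinct points of $X$ generate a field of transcendence degree at least $q$ over $\mathbb Q$. A nonzero polynomial cannot vanish on an arc of such a curve. Otherwise infinitely many points with rational abscissa would be algebraic over its coefficients.

**Lemma 1.** *Add $\sum\xi_i\psi_i$ to the logarithm of the radial function of a nest or spiral, where the $\xi_i$ are independent and uniform in $[-1,1]$. Suppose that the $\psi_i$ are analytic, that their span interpolates arbitrary data at finitely many parameter values, and that every outcome is a nest or spiral. Then the outcome is generic with probability one.*

For nests one can use sufficiently small multiples of the trigonometric monomials on each oval. For spirals, an example is $r=(1+s)\exp(\sum_{i\ge1}10^{-i}\xi_ie^{-is})$.

*Proof of Lemma 1.* A $q$-tuple violating genericity lies in one of countably many algebraic sets $Z\subset\mathbb R^{2q}$ of dimension less than $q$. Cover the tuples of distinct parameters by countably many small boxes, on each of which some $q$ of the $\psi_i$ have an invertible evaluation matrix. Fix $Z$, a box, and all the other coefficients. If the tuple of curve points lies in $Z$, its polar coordinates determine the $q$ selected coefficients smoothly. The exceptional coefficients thus lie in a smooth image of a set of dimension less than $q$, which is null. Fubini's theorem completes the proof. ■

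An *arc function* of degree $k$ is a multiple of $\lambda^k\mathbf 1_A$, where $\lambda\ne0$ is affine and vanishes at both ends of $A$. Here $A$ is an arc of an oval, or an arc of the spiral shorter than $1/2$. A *local target* is a nonzero finite sum of arc functions. On a nest, we require all these arcs to lie in $C_0$.

For $k=1$, the decomposition in (b), applied after refining the knots, identifies the local targets. They are the nonzero continuous piecewise affine functions that vanish off $C_0$ or, on a spiral, vanish at $s=0$ and for all large $s$. The indicator of $C_0$ is local for every $k$, because $k$-th powers of equations of secants span the polynomials of degree at most $k$.

**Theorem 2.** *Let $X$ be generic and let $f$ be a local target of degree $k\ge0$.*

*(i) On a nest there is a constant $C$, independent of $m\ge1$, such that*

$$\frac{(k+2)^m}{200}\le n_k(f|_{X_m})\le C(k+2)^m,\qquad 2^{m-1}\le\bar n_k(f|_{X_m})\le C\,2^m$$

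*(ii) On a spiral, as $m\to\infty$,*

$$n_k(f|_{X_m})=(k+2)^{m+o(m)},\qquad \bar n_k(f|_{X_m})=2^{m+o(m)}$$

*The upper bounds do not require genericity.*

For $\bar n_k\le n<n_k$, the mean square error has infimum zero and no minimizer. A second hidden layer can remove the exponential cost. If the inequalities $\lambda_i\le0$ describe a polygon between $C_0$ and $C_1$, then for large $M$ the function $\phi_1(1-M\sum\phi_1(\lambda_i))$ is the indicator of $C_0$ on the entire nest.

Theorem 2 is proved in the next two sections. Throughout, $d=k+2$.

## 5. Geometrical Method for Finite Representations

The *outer side* of a line is the open half-plane that it separates from the origin. For a line through the origin, choose either side. The *caps* of the line are the components of $X$ on its outer side. On a nest, a line with a cap on one oval has exactly one cap on every later oval.

On a spiral, let the line have distance $\delta$ from the origin and outer normal angle $2\pi\theta$. The function $u(s)+\log\cos2\pi(s-\theta)$ is strictly concave on each interval $I_i=(\theta+i-\frac14,\theta+i+\frac14)$. Hence each $I_i$ contains at most one cap, and the ends of caps, apart from $s=0$, are transversal crossings. Caps have length at most $1/2$ and are at least $1/2$ apart. Every arc shorter than $1/2$ is a cap of its own chord, and together they bound a convex region. Since $r$ increases, each cap shifted by 1 is contained in the next cap.

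An end of the cap in $I_i$ satisfies $2\pi|s-\theta-i|=\arccos(\delta/r(s))$, and the right end exceeds $\theta+i$. For a first cap with $i$ large, $r(\theta+i-1)\le\delta$. Since $u'\to0$, the following hold as $s\to\infty$, uniformly over all lines:

$$\begin{aligned}&\text{i) corresponding ends of successive caps are at most }1+o(1)\text{ apart}\\&\text{ii) a first cap has length }o(1)\end{aligned}\tag{2}$$

We also need an algebraic identity. For points $\boldsymbol y_0,\dots,\boldsymbol y_d$, no three collinear, put

$$\lambda_{ij}(\boldsymbol x)=\det(\boldsymbol y_j-\boldsymbol y_i,\boldsymbol x-\boldsymbol y_i),\qquad J_{ij}=\frac{\lambda_{ij}^k}{\prod_{l\ne i,j}\lambda_{ij}(\boldsymbol y_l)}$$

Then

$$J_{ji}=-J_{ij},\qquad\sum_{j\ne i}J_{ij}=0\tag{3}$$

To check the second formula, take coordinates with $\boldsymbol y_i=0$ and $\boldsymbol y_j=c_j(1,z_j)$. The sum is a multiple of the divided difference of order $k+1$ of $z\mapsto(x_2-zx_1)^k$, so it vanishes. By the Vandermonde determinant, any $k+1$ of these powers are linearly independent. These identities underlie the decomposition of a simplex spline into cone splines (Dahmen, 1980), which our construction iterates.

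If the $\boldsymbol y_i$ lie in order on an arc, (3) gives $\sum_{i<j}J_{ij}\mathbf 1_{[y_i,y_j]}=0$, with the polynomials cancelling identically on each subarc. Place $\boldsymbol y_1,\dots,\boldsymbol y_{d-1}$ in the middle third of $[\boldsymbol y_0,\boldsymbol y_d]$ and repeat. This writes any arc function as a sum of arc functions on arbitrarily short subarcs.

A *wedge* at $\boldsymbol y\in X$ is a function associated with $d$ rays from $\boldsymbol y$ that point *outward*, that is, into the outer side of the tangent at $\boldsymbol y$. It is zero outside the angle spanned by the rays and polynomial between them. Across each ray, the polynomial changes by a multiple of the $k$-th power of the equation of that ray. We count all changes counterclockwise. A wedge vanishes on the spiral up to $\boldsymbol y$, and on a nest up to and including the oval of $\boldsymbol y$.

Suppose that changes of this form on finitely many outward rays at $\boldsymbol y$ add up to zero. They are then the changes of a sum of wedges, since the relations among the powers are generated by relations among $d$ of them. For $d$ rays, one wedge suffices.

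**Lemma 2.** *On $X$, every wedge is the sum of $\binom d2$ weighted units and $d$ wedges, the latter based on the first cap of the tangent at its base point.*

*Proof.* Let $\Phi$ be based at $\boldsymbol y_0$, and let $A$ be that cap. It lies on the next oval, or contains the point of the spiral one turn after $\boldsymbol y_0$. Let $R$ be the closed convex region bounded by $A$ and its chord. The point $\boldsymbol y_0$ is interior to the chord, so the rays leave $R$ at successive points $\boldsymbol y_1,\dots,\boldsymbol y_d\in A$. By (3) and linear independence, the changes of $\Phi$ are $cJ_{0i}$ for some $c$. Put

$$G=c\sum_{1\le i<j\le d}J_{ij}\mathbf 1_{H_{ij}}$$

where $H_{ij}$ is the outer side of the line $\boldsymbol y_i\boldsymbol y_j$. By (3), the change of $G$ along $X$ at $\boldsymbol y_i$ is also $cJ_{0i}$. Hence $G=\Phi$ on $A$, and the changes of $\Phi-G$ on the $d$ outward rays at $\boldsymbol y_i$ define a wedge $\Phi_i$.

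The function $\Phi-G-\sum\Phi_i$ has no changes outside $R$ and vanishes near the origin. It therefore vanishes outside $R$. It also vanishes on $A$, and $X\cap R=\bar A\cup\{\boldsymbol y_0\}$. ■

*Proof of the upper bounds in Theorem 2.* In a bounded parameter range, all sufficiently short arcs are first caps of their chords. By subdivision we may therefore assume that $f=U\mathbf 1_B$. Here $U$ is a unit active on the outer side of a line missing the origin, and $B$ is the first cap of that line.

Let $A$ be the second cap, and let $R$ be the region bounded by $A$ and its chord. Subdivide $U\mathbf 1_A$ into arc functions on first caps, and let $G$ be the sum of the corresponding units. At every knot in $\bar A$, the changes of $U-G$ add up to zero. Let $\Psi$ be the resulting sum of wedges. As in Lemma 2, $U-G-\Psi$ vanishes on $A$ and outside $R$. On $B$ it equals $U$. Thus $f=U-G-\Psi$ on $X$.

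Now apply Lemma 2 to all wedges repeatedly. After $j$ rounds we have used $O(d^j)$ units. On a nest, the wedges remaining after $m-1$ rounds vanish on $X_m$. On a spiral, each round advances the base points by at least $1/2$, and by $1-o(1)$ in view of (2). Hence $m+o(m)$ rounds suffice. This proves the bounds for $n_k$.

For the limit width, write $f$ as a sum of terms $\gamma^k\mathbf 1_B$ with constant coefficients and $\gamma$ affine. The case $k=0$ represents each $\mathbf 1_B$ by $O(2^m)$ indicators of half-planes on a nest, and by $2^{m+o(m)}$ on a spiral. As $\varepsilon\to0$,

$$\frac1{k!\,\varepsilon^k}\sum_{j=0}^k(-1)^{k-j}\binom kj\phi_k(\lambda+j\varepsilon\gamma)\longrightarrow\gamma^k\mathbf 1_{\{\lambda>0\}}$$

boundedly off the line $\lambda=0$. Each half-plane therefore costs at most $k+1$ units in the limit. ■

## 6. Counting the Hidden Units

Let $X$ be generic. On a nest put $Y=C_1\cup\dots\cup C_m$. On a spiral put $Y=\boldsymbol x((s_0,m))$, where $s_0$ is a large integer beyond the support of $f$.

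**Lemma 3.** *If $n_k(f|_{X_m})\le n$, there is a set $L$ of at most $n$ lines with two properties. Wherever one of them crosses $Y$, at least $d$ of them cross. Moreover, one of them crosses $C_1$, or crosses the spiral at a parameter at most $s_0$. If $\bar n_k(f|_{X_m})\le n$, the same holds with 2 in place of $d$.*

*Proof.* Across a line $\lambda=0$, the output polynomial changes by $c\lambda^k$. Let $L$ consist of the lines with $c\ne0$. On both sides of a crossing with $Y$, the polynomial vanishes on an arc and hence identically. The changes at the crossing therefore add up to zero, which requires at least $d$ lines. If the second property failed, the polynomial would also be zero inside $C_1$, or along the spiral up to $s_0$. This contradicts $f\ne0$.

Now let $n$-unit networks $F_\nu$ converge to $f$. Normalize their affine functions and pass to a subsequence along which these converge. There are at most $n$ limit lines. On any compact set avoiding them, $F_\nu$ eventually equals

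$$P_\nu+\sum_\ell P_{\ell,\nu}\mathbf 1_{H_\ell}$$

where $H_\ell$ is the outer side of the limit line $\ell$, and all the polynomials have degree at most $k$. Pass to a further subsequence so that each $P_{\ell,\nu}$ either tends to zero or stays bounded away from zero. Let $L$ consist of the lines of the second kind.

The $L^2$ norm on an arc is a norm on these polynomials. So the signed sum of the $P_{\ell,\nu}$ at any crossing with $Y$ tends to zero, and it cannot involve exactly one line of $L$. If the second property failed, the polynomials along $C_0$, or along the spiral up to $s_0$, would tend to zero too. Again $f=0$. ■

Call the crossings of $L$ with $Y$ *vertices*. Let $V(T)$ count those up to the oval $C_T$, or up to parameter $T$.

*Proof of the lower bounds for $\bar n_k$.* Every vertex is the intersection of two lines of $L$. All vertices are thus defined over a field of transcendence degree at most $2n$, and genericity allows at most $2n$ of them.

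On a nest, any line of $L$ crossing $C_j$ passes through two vertices on $C_{j+1}$. The vertices on $C_{j+1}$ therefore determine all earlier vertices rationally. Genericity gives $V(j+1)\le2(V(j+1)-V(j))$, that is, $V(j+1)\ge2V(j)$. Since $V(1)\ge2$, we obtain $n\ge2^{m-1}$.

On a spiral, fix $\varepsilon>0$ and take $s_0$ large. By (2), any line crossing in $(s_0,T]$ crosses at least twice in $(T,T+1+\varepsilon]$. The same argument gives

$$V(T+1+\varepsilon)\ge2V(T)\qquad(s_0\le T<m-1-\varepsilon)\tag{4}$$

Since $V(s_0+2)\ge1$, we obtain $n\ge c\,2^{m/(1+\varepsilon)}$ with $c>0$ independent of $m$. ■

The exact width needs a finer argument. If earlier lines always reached distinct vertices, each would force $d-1$ new lines there, and growth by the factor $d$ would follow. But a network can aim many lines at one vertex. Counting equations does not bound this saving, because incidence conditions can be dependent, as in Desargues' theorem. We instead bound transcendence degrees by adjoining points in a random order, in the manner of the usual proof of the Caro–Wei inequality (Alon and Spencer, 2016).

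Consider finitely many vertices on $X$, divided into *levels* $1,2,\dots$, and finitely many distinct lines. Each line is assigned two vertices on it, its *feet*. It may be assigned further vertices on it, its *passages*, whose levels exceed those of both feet. We use the following terms.

- The *birth* of a line is the larger level of its feet.
- A vertex is *fresh*, *simple* or a *hub* according as it is a passage of no line, one line or several lines.
- The *date* of a hub is the second smallest birth among these lines, counting repetitions.
- A passage of $\ell$ is *shared* if it is a hub whose date is at most the birth of $\ell$. Otherwise it is *private*. We write $t(\ell)$ for the number of shared passages.
- A vertex is *regular* if it is assigned to at least $d$ lines, and all lines assigned to it are born no later than its level.

A private passage of $\ell$ is either simple or a hub whose unique oldest line is $\ell$. In particular, a vertex is private for at most one line.

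Let $v_j,\sigma_j,z_j,b_j$ count, respectively, all, simple, fresh and irregular vertices of level $j$. Let $h_j$ count the hubs of date $j$, and $g_j$ those among them that have a unique oldest line. Put

$$a_j=\frac2{d-1}\sum_{\ell\text{ born at }j}d^{-t(\ell)/2}$$

Given weights $W_j$, write $\langle a\rangle=\sum_jW_ja_j$, and similarly for the other sequences.

**Lemma 4.** *For every nonnegative nonincreasing sequence of weights,*

$$\langle\sigma\rangle+d^{-1/2}\langle g\rangle+\tfrac1{25}\langle h\rangle\le\langle a\rangle+4\langle b\rangle\tag{5}$$

$$\langle v\rangle\le2\langle h\rangle+2\langle b\rangle+d^2\langle a\rangle\tag{6}$$

*Proof.* By summation by parts, it suffices to take $W_j=1$ for $j\le J$ and $W_j=0$ afterwards. Let $K_j$ be the field generated by the coordinates of the vertices of level at most $j$, with $K_0=\mathbb Q$. Lines born by level $j$, and hubs of date at most $j$, are defined over $K_j$. Genericity gives

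$$\operatorname{trdeg}K_J\ge\langle\sigma\rangle+\langle z\rangle+\langle h\rangle\tag{7}$$

We bound $\operatorname{trdeg}(K_j/K_{j-1})$ by a random procedure. The *cost* of a point is the increase in transcendence degree when its coordinates are adjoined.

Mark each hub of date at most $j$ independently with probability $p=0.48$, and adjoin the marked hubs. A hub of earlier date costs nothing. A hub counted by $g_j$ lies on a line defined over $K_{j-1}$, so it costs at most 1. The expected cost is thus at most $p(2h_j-g_j)$. Next adjoin the irregular vertices of level $j$, at cost at most $2b_j$. Finally, give all vertices independent uniform times in $[0,1]$, and adjoin the remaining vertices of level $j$ in order of time. Hubs of level $j$ have earlier dates and cost nothing.

A regular fresh vertex of level $j$ is a foot of at least $d$ lines born at $j$. A regular simple one is a foot of at least $d-1$. Fix exactly that many lines for each such vertex. Call one of these lines *ready* if two of its shared passages are marked, or if one is marked and its other foot has an earlier time. A ready line is defined over the current field. A simple vertex also lies on an older line. The cost of the vertex is therefore at most

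$$\mathbf 1[\text{it is fresh}]+\mathbf 1[\text{none of its chosen lines is ready}]$$

The chosen lines have no other common point. Given the time $y$ of the vertex, they thus fail to be ready independently, with probabilities

$$\pi_t(y)=(1-p)^t+tp(1-p)^{t-1}(1-y),\qquad t=t(\ell)$$

We claim that

$$\int_0^1\pi_t(y)^d\,\mathrm dy\le d^{-t/2}\tag{8}$$

For $t=0$ this is an equality. For $t=1$ the integral is at most $1/(p(d+1))$, and $\sqrt d/(d+1)\le\sqrt2/3<p$. For $t=2$ it is at most

$$\frac{(1-p^2)^{d+1}}{2p(1-p)(d+1)}\le\frac1d$$

because $(1-p^2)^3<0.46<2p(1-p)$. For $t\ge3$, the bounds $\pi_3(0)<0.53$ and $\pi_{t+1}(0)/\pi_t(0)\le1-p^2$ give $\pi_t\le0.83^t$. Since $0.83<3^{-1/6}\le d^{-1/(2d)}$, (8) follows.

Apply the arithmetic–geometric mean inequality to the product of the failure probabilities, inserting a factor 1 at a simple vertex. By (8), the probability that no chosen line is ready is at most

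$$\frac1d\Big(\mathbf 1[\text{the vertex is simple}]+\sum_{\ell\text{ chosen}}d^{-t(\ell)/2}\Big)$$

Each line is chosen at most twice. Taking expectations yields

$$\operatorname{trdeg}(K_j/K_{j-1})\le p(2h_j-g_j)+2b_j+z_j+\frac{\sigma_j+(d-1)a_j}{d}$$

Sum over $j\le J$, compare with (7), and multiply by $d/(d-1)$. This proves (5), since $1-2p=1/25$ and $pd/(d-1)\ge d^{-1/2}$.

For (6), adjoin the hubs of date at most $J$, the irregular vertices of level at most $J$, and the lines born by level $J$ with $t(\ell)\le1$. The cost is at most $2\langle h\rangle+2\langle b\rangle+\sqrt d\,(d-1)\langle a\rangle$. Every other line born by level $J$ passes through two adjoined hubs. So every vertex of level at most $J$ is now defined, and genericity gives (6). ■

*Proof of the lower bound for $n_k$ on a nest.* Take the lines of Lemma 3, with the ovals $C_1,\dots,C_m$ as levels. The feet of a line are its crossings with the first of these ovals that it crosses. Its later crossings are its passages. Lines that do not cross $Y$ are ignored. Every vertex is regular. Put $W_j=d^{-j}$.

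A line born at $j$ has two rays, each with one passage on every level $j+1,\dots,m$. If $t'$ passages on a ray are shared, its private passages have total weight at least

$$\sum_{i=t'+1}^{m-j}d^{-j-i}=\frac{d^{-j-t'}-d^{-m}}{d-1}$$

For the two rays, $d^{-t'}+d^{-t''}\ge2d^{-t(\ell)/2}$. The level of a hub exceeds its date. Summing over lines therefore gives

$$\langle a\rangle-\frac{2nd^{-m}}{d-1}\le\langle\sigma\rangle+d^{-1}\langle g\rangle$$

We have $\sigma_1=g_1=0$. Applying (5) with $W_1$ lowered to $d^{-2}$ bounds the right side by $\langle a\rangle-(d^{-1}-d^{-2})a_1$. Consequently $n\ge a_1d^m/8$.

If $h_1\ge1$, then (5) for the first level alone gives $a_1\ge1/25$. If $h_1=0$, at least $d$ lines are born at level 1, all with $t=0$, so $a_1\ge2$. In both cases $n\ge d^m/200$. ■

*Proof of the lower bound for $n_k$ on a spiral.* Fix $1<\beta<d$ and $\eta>0$ with $(1+\eta)^2\beta<d$. Let $\varepsilon<1/4$ be the reciprocal of an integer, so small that

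$$(1+\eta)^2\beta^{1+6\varepsilon}\le d,\qquad\beta^{3\varepsilon}\le2$$

One further restriction, depending only on $d$ and $\eta$, appears at the end. Choose $s_0$ so that the error terms in (2) are at most $\varepsilon^2$ from $s_0-2$ onwards. By (4), there is a $T$, independent of $m$ and of the network, such that for $m>T$,

$$1\le V(s_0+2)\le\varepsilon V(T-1)$$

For each line of $L$, consider its caps with closure in $(s_0,m)$. The ends of the first are its feet, and the ends of the others are its passages. Discard lines with no such cap, but retain all vertices.

Divide $(s_0,m]$ into blocks of length $\varepsilon$, and each block into parts of length $\varepsilon^2$, all closed on the right only. In every block, select a part with the fewest vertices and cut at its right end. The intervals between cuts are the levels. They have length at most $2\varepsilon<1/2$, so passages have higher levels than feet. Put

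$$w(s)=\min\{1,\beta^{T-s}\}$$

and let $W_j$ be the value of $w$ at the right end of level $j$. Then $\langle v\rangle\ge V(T-1)\ge1$.

A vertex in $(s_0+2,m-1)$ is assigned to every line crossing there. If it is a foot, the corresponding cap is the first cap of its line and has length at most $\varepsilon^2$. The vertex is thus regular unless it lies in a selected part. Weights within a block differ by a factor of at most 2, and a line has at most four crossings in $[m-1,m)$. Hence

$$\langle b\rangle\le V(s_0+2)+2\varepsilon\langle v\rangle+4dn\,w(m)\le3\varepsilon\langle v\rangle+4dn\,w(m)\tag{9}$$

Consider a line born at $j$, with right foot at parameter $\tau$. For $y\ge1/2$, any level containing a parameter at most $\tau+y(1+2\varepsilon^2)$ has weight at least

$$w(\tau+y(1+6\varepsilon))\ge W_j\beta^{-y(1+6\varepsilon)}\ge(1+\eta)W_jd^{-y}\tag{10}$$

The passages of the line form two sequences, of left ends and of right ends. The $i$-th term of either has parameter at most $\tau+i(1+\varepsilon^2)$. Give it the *charge* $c_i=(1+\eta)W_jd^{-i}$. By (10), this charge is at most the weight of its level. If the passage is a hub, the level of its date contains a foot at least $1/2$ earlier. Then (10) with $y=i-\frac12$ shows that the charge is at most $d^{-1/2}$ times the weight of its date. The total charge of all private passages is therefore at most $\langle\sigma\rangle+d^{-1/2}\langle g\rangle$.

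The first index $i$ missing from the two sequences corresponds to a cap ending at or after $m$. By (10), $c_i\le w(m)$, so the missing charges of a sequence total at most $2w(m)$. A sequence with $t'$ shared passages thus has private charge at least

$$\frac{(1+\eta)W_jd^{-t'}}{d-1}-2w(m)$$

Summing over both sequences and all lines, and then using (5), we get

$$(1+\eta)\langle a\rangle-4n\,w(m)\le\langle a\rangle+4\langle b\rangle-\tfrac1{25}\langle h\rangle$$

Together with (6), this gives $\langle v\rangle\le C(\langle b\rangle+n\,w(m))$, where $C$ depends only on $d$ and $\eta$. Require $6C\varepsilon\le1$. Then (9) implies

$$1\le\langle v\rangle\le2C(4d+1)\,n\,\beta^{T-m}$$

Since $\beta<d$ was arbitrary, $n\ge d^{m-o(m)}$. This completes the proof of Theorem 2. ■

## 7. Conclusions

One finite layer of rectifiers reproduces every continuous piecewise affine target on a compact analytic curve. Convex separability is not needed for this, and it does not keep the network small. For local targets, correcting the output turn by turn is optimal up to a constant factor on generic nests, and has the optimal exponential rate on generic spirals. That rate is $k+2$ for exact representation and 2 for representation in the mean square limit.

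Two questions remain open. We have not proved the lower bounds for concentric circles, which are not generic, or for the unperturbed Archimedean spiral. For $k\ge1$, the width needed to make the uniform error arbitrarily small lies between our two widths, and we have not determined its growth rate.
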